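# Class Merging under the Re-balanced Sigmoid Contrastive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-balanced Softmax- and Sigmoid-based contrastive losses both lead to standard neural collapse when the number of classes $K$ is at most $d+1$, where $d$ is the feature dimension. In that range, the weight $\lambda$ on negative pairs does not affect the optimal features. In this paper, we ask how many classes these losses keep apart when $K$ grows while $d$ and the scale factor stay fixed. For the Sigmoid-based loss with class-specific biases and $\lambda=1/(K-1)$, we prove in every dimension that the number of distinct feature vectors at a global minimum is bounded independently of $K$. Different classes therefore merge exactly, even on balanced data. The Softmax-based loss, in contrast, always retains at least $cK$ distinct class centers. For larger $\lambda$, the Sigmoid-based loss retains at least $c\min\{K,(\log\lambda K)^{d-1}\}$ centers. Finally, we show that this order is sharp on the circle, where $\lambda=1$ leaves only between $(1-o(1))\log_2K$ and $(2+o(1))\log_2K$ distinct centers.

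## 1 Introduction

Neural collapse (NC) (Papyan et al., 2020) is the terminal geometry in which each class shrinks to one feature vector and these vectors form a simplex equiangular tight frame (ETF). Class imbalance distorts this geometry. In its strongest form, minority collapse, several small classes receive the same vector. This happens both in classification (Fang et al., 2021; Hong and Ling, 2024) and in contrastive learning (Nguyen et al., 2026).

Li et al. (2026) removed the distortion by averaging losses class-wise. They studied a re-balanced Softmax-based contrastive loss, related to that of Zhu et al. (2022), and introduced a Sigmoid-based one with a learnable bias for each class and a weight $\lambda$ on negative pairs. They proved that both losses lead to the ETF when $d\ge K-1$. They treat $\lambda$ as a control on learning speed, and use $\lambda=1/(K-1)$ in their experiments.

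An ETF does not exist when $K>d+1$. For Softmax-type losses, known results in this regime describe well-spread configurations, such as uniform distributions (Wang and Isola, 2020; Lu and Steinerberger, 2022) and softmax codes (Jiang et al., 2024; Alcala et al., 2026). The two-modality Sigmoid loss with one shared bias was analyzed in high dimension by Lee et al. (2024). Bangachev et al. (2025) characterized its zero-loss limits when the scale factor may diverge.

A separate literature shows that bounded repulsive interactions can produce clusters. Likos et al. (2001) related clustering to negative Fourier coefficients. Energy-minimizing measures are known to be discrete for kernels that are flat to more than second order on the diagonal (Carrillo et al., 2017; Vlasiuk, 2020), which is not the case here. For analytic dot-product kernels that are not positive definite up to a constant, Bilyk et al. (2021) proved that minimizing measures have support with empty interior, and are discrete on the circle. Bilyk et al. (2022) identified kernels minimized by tight designs. The general results among these concern measures, so they do not imply that any two of $K$ optimally placed points coincide. They also do not cover a bias attached to each point.

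In this paper, we ask whether re-balancing still keeps different classes apart when $K>d+1$. We find that the two losses of Li et al. (2026) behave very differently, and that $\lambda$ limits how many classes the Sigmoid-based loss can represent.

## 2 Preliminaries

Consider $K\ge2$ classes with arbitrary sizes $n_k\ge1$. We use the unconstrained feature model, in which each feature is a free vector on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$. Let $\mu_k$ be the empirical distribution of the features of class $k$, and let $\bar x_k$ be its mean. Write $\operatorname{sp}(u)=\log(1+e^u)$, and let $\sigma=\operatorname{sp}'$ be the Sigmoid.

### 2.1 Re-balanced contrastive losses

For a fixed scale factor $\gamma>0$, the losses of Li et al. (2026) are

$$
f_{\rm soft}=-\frac1K\sum_{k}\iint\log\frac{e^{\gamma x^\top y}}{\sum_j\int e^{\gamma x^\top y'}d\mu_j(y')}\,d\mu_k(x)\,d\mu_k(y),
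$$

$$
f_{\rm sigm}=\frac1K\sum_k\Big[\iint \operatorname{sp}(b_k-\gamma x^\top y)\,d\mu_k\,d\mu_k+\lambda\sum_{j\ne k}\iint \operatorname{sp}(\gamma x^\top y-b_j)\,d\mu_k\,d\mu_j\Big].
$$

The second is minimized over both the features and the biases $b_k\in\mathbb R$. Throughout, "minimizer" means global minimizer.

### 2.2 The number of distinct centers

We denote

$$
N=\big|\{\bar x_1,\dots,\bar x_K\}\big|,\qquad \Lambda=\lambda K .
$$

For $K\le d+1$, the ETF has $N=K$, whatever the value of $\lambda$. For any $K$, the features of each class collapse to their center at a minimizer of $f_{\rm sigm}$ (Lemma S.1). For that loss, $N$ is therefore the number of distinct feature vectors in the whole dataset.

## 3 Main Results

### 3.1 Class Merging in Every Dimension

**Theorem 1.** *Fix $d\ge2$, $\gamma>0$ and $0<\Lambda_0\le\Lambda_1<\infty$. There is a finite $N_0=N_0(d,\gamma,\Lambda_0,\Lambda_1)$ such that, for every $K$, all class sizes, and every $\lambda$ with $\Lambda_0\le\lambda K\le\Lambda_1$, each minimizer of $f_{\rm sigm}$ satisfies*
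$$N\le N_0 .$$

*Proof.* See Section S.2. ∎

The choice $\lambda=1/(K-1)$ has $1<\lambda K\le2$, so Theorem 1 applies to it. Any decision rule based on the optimal features then has class-wise averaged training accuracy at most $N_0/K$. Unlike minority collapse, this merging does not depend on the class sizes.

The proof has two parts. We first show that every limiting distribution of centers and biases has finite support, using the complex singularities of $\operatorname{sp}$. This only says that the classes form tight clusters. We then use a transcendence theorem of Ax (1971) to bound the number of distinct points at finite $K$. Ax's theorem has recently been used to exclude curves of critical points of Gaussian mixtures (Améndola and Rodriguez, 2026; Okuno, 2026, who credits the idea to Wang). Our second part uses the same idea.

### 3.2 Lower Bounds and the Softmax-based Loss

**Theorem 2.** *Fix $d\ge2$ and $\gamma>0$. There is $c=c(d,\gamma)>0$ such that, for every $K$ and all class sizes,*

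- *(Softmax) each minimizer of $f_{\rm soft}$ satisfies $N\ge cK$;*
- *(Sigmoid) if $\Lambda\ge2$, each minimizer of $f_{\rm sigm}$ satisfies $N\ge c\min\{K,(\log\Lambda)^{d-1}\}$.*

*Proof.* See Section S.3. ∎

Theorems 1 and 2 give an exact criterion. Along any sequence with $K\to\infty$ and $\liminf\lambda K>0$, the number of centers under the Sigmoid-based loss is bounded if and only if $\lambda K$ is bounded.

### 3.3 A Logarithmic Law on the Circle

One might expect merging to disappear when negative pairs receive full weight, $\lambda=1$. On the circle it does not.

**Theorem 3.** *Let $d=2$ and fix $\gamma>0$. As $\Lambda\to\infty$, uniformly over $K\ge7\log_2\Lambda$ and all class sizes, each minimizer of $f_{\rm sigm}$ satisfies*
$$
(1-o(1))\log_2\Lambda\;\le\;N\;\le\;(2+o(1))\log_2\Lambda .
$$

*Proof.* See Section S.4. ∎

The leading constants do not depend on $\gamma$. For any fixed $\lambda$, the $K$ classes occupy only $\Theta(\log K)$ points. For large $K$ and $\lambda\ge1/K$, Theorems 1 and 3 show that keeping all classes distinct on the circle requires $\lambda K>2^{K/7}$.

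For large $\Lambda$, the loss gained by merging is very small; see Eq. (S.8). Theorem 3 thus describes exact minimizers, and makes no prediction about training for a limited time.

## 4 Conclusion

The two re-balanced contrastive losses have the same optimal features when an ETF fits in the feature space, but differ sharply when there are many classes. The Softmax-based loss keeps a number of centers proportional to $K$. The Sigmoid-based loss keeps a bounded number when $\lambda$ is of order $1/K$, and a logarithmic number on the circle when $\lambda$ is constant.

Two questions remain open. Our constant $N_0$ comes from compactness and is not explicit. For $d\ge3$, we have not proved an upper bound matching $(\log\Lambda)^{d-1}$.

## Appendix: Supplementary Material

### S.1 Basics

Besides the theorems of Montel and Hurwitz, we use the following results. For (F1) and (F2), see Chirka (1989).

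- **(F1)** The common zero set of any family of holomorphic functions on an open subset of $\mathbb C^n$ is an analytic set. Each non-isolated point of an analytic set lies on a nonconstant holomorphic disc contained in that set.
- **(F2)** (Rouché) Suppose that holomorphic maps $g_i$ from an open subset of $\mathbb C^n$ to $\mathbb C^n$ converge locally uniformly to $g$. Each isolated zero of $g$ has a neighborhood in which, for large $i$, the number of zeros of $g_i$ is at most the finite multiplicity of that zero.
- **(F3)** (Ax, 1971) Let $f_1,\dots,f_r$, $r\ge1$, be holomorphic germs at $0\in\mathbb C$ that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
- **(F4)** (Bondarenko et al., 2013) If $K\ge C_dn^{d-1}$, there is a $K$-point $n$-design on $\mathbb S$. That is, there are $K$ points whose average agrees with the uniform average on all polynomials of degree at most $n$.
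- **(F5)** (Markov, Bernstein) If a polynomial $q$ of degree $k$ satisfies $|q|\le1$ on $[-1,1]$, then $|q'|\le k^2$ there, and its coefficients have modulus at most $3^k$.

**Lemma S.1.** *The loss $f_{\rm sigm}$ has minimizers. At each of them, all features of class $k$ equal one vector $x_k$, and $(x_k,b_k)_{k\le K}$ minimizes*
$$
f_K=\frac1K\sum_k\Big[\operatorname{sp}(b_k-\gamma)+\lambda\sum_{j\ne k}\operatorname{sp}(\gamma x_k^\top x_j-b_k)\Big]. \tag{S.1}
$$
*For any fixed $x_1,\dots,x_K\in\mathbb S$, the optimal biases satisfy $|b_k-\log\Lambda|<\gamma+1$.*

*Proof.* The function $f_K$ is coercive in the biases, so it attains its minimum. Draw $x_k\sim\mu_k$ independently. The expectation of $f_K$ equals $f_{\rm sigm}$ with every positive-pair similarity replaced by $1$. Hence $f_{\rm sigm}\ge\min f_K$, with equality exactly at collapsed configurations that minimize $f_K$.

An optimal bias satisfies $\sigma(b_k-\gamma)=\lambda\sum_{j\ne k}\sigma(\gamma x_k^\top x_j-b_k)$. Since $\sigma$ is increasing and $\sigma(u)/\sigma(-u)=e^u$, this gives $e^{b_k-\gamma}\le\lambda(K-1)\le e^{b_k+\gamma}$. Finally, $\Lambda/2\le\lambda(K-1)\le\Lambda$. ∎

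### S.2 Proof of Theorem 1

Suppose there is a sequence of minimizers with $N\to\infty$. Then $K\to\infty$ and $\lambda\to0$. By Lemma S.1, all biases lie in one compact interval $I_0$. Pass to a subsequence along which $\lambda K$ converges and $\frac1K\sum_k\delta_{(x_k,b_k)}$ converges weakly to a measure $\xi$. In this section, $\Lambda>0$ denotes the limit of $\lambda K$.

For probability measures on $\mathbb S\times I_0$, define
$$
J(\xi)=\int\operatorname{sp}(b-\gamma)\,d\xi(x,b)+\Lambda\iint\operatorname{sp}(\gamma x^\top y-b)\,d\xi(x,b)\,d\xi(y,c).
$$
On $K$-point empirical measures, $f_K-J\to0$ uniformly, and such measures approximate every probability measure. Hence $\xi$ minimizes $J$. By Lemma S.2 below, $\xi$ has finite support.

Define
$$
\Psi_K(x,b)=\operatorname{sp}(b-\gamma)-\lambda\operatorname{sp}(\gamma-b)+\lambda\sum_{j=1}^K\big[\operatorname{sp}(\gamma x^\top x_j-b)+\operatorname{sp}(\gamma x^\top x_j-b_j)\big].
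$$
By stationarity of (S.1), every $(x_k,b_k)$ is a critical point of $\Psi_K$ on $\mathbb S\times\mathbb R$. Indeed, the term $j=k$ has zero tangential gradient there, and its $b$-derivative cancels that of $-\lambda\operatorname{sp}(\gamma-b)$.

The functions $\Psi_K$ are holomorphic and locally uniformly bounded on $\{\gamma\|\operatorname{Im}x\|+|\operatorname{Im}b|<\pi\}$. They converge there, locally uniformly, to
$$
\Psi(x,b)=\operatorname{sp}(b-\gamma)+\Lambda\int\big[\operatorname{sp}(\gamma x^\top y-b)+\operatorname{sp}(\gamma x^\top y-c)\big]d\xi(y,c).
$$
By Lemma S.4, each real critical point of $\Psi$ is isolated among its complex critical points. So only finitely many lie in $\mathbb S\times I_0$. By (F2), applied in local coordinates, each has a neighborhood containing a bounded number of critical points of $\Psi_K$ for large $K$. For large $K$, $\Psi_K$ has no other critical point in $\mathbb S\times I_0$. Thus $N$ is bounded along the subsequence, a contradiction. ∎

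**Lemma S.2.** *Every minimizer $\xi$ of $J$ has finite support.*

*Proof.* Inner products are Hermitian and linear in the first argument. We encode $(x,b)$ as the point $P=(z,s)=(x,e^{-b})$ of $\mathbb C^{d+1}$. Define
$$
\begin{aligned}
k(P,P')={}&\Lambda\log\big(1+se^{\gamma\langle z,z'\rangle}\big)+\Lambda\log\big(1+\bar s'e^{\gamma\langle z,z'\rangle}\big)\\
&+\log\big(1+e^{-\gamma}/s\big)+\log\big(1+e^{-\gamma}/\bar s'\big)-2J(\xi).
\end{aligned}
$$
Its real part $\kappa(P,P')\in[-\infty,\infty)$ is single-valued for $s,s'\ne0$. Let $\Omega=\{P:s\ne0,\ \kappa(P,P)>-\infty\}$. Near $(P_*,P_*)$, with $P_*\in\Omega$, choose conjugate branches in each of the two pairs of logarithms. Then $k$ is holomorphic in $P$, antiholomorphic in $P'$, and $k(P,P)=\kappa(P,P)$.

*Step 1: $k$ is positive semidefinite on $\operatorname{supp}\xi$.* This is a standard argument (Bilyk et al., 2021, Lemma 2.4). For every probability measure $\xi'$ we have $\iint k\,d\xi'd\xi'=2J(\xi')-2J(\xi)\ge0$. The double integral is therefore nonnegative for all positive measures, and it vanishes at $\xi$. Apply this to $(1+tg)\xi$, with $g$ bounded and real and $|t|$ small. The term linear in $t$ must vanish, so $\iint k(P,P')g(P)g(P')\,d\xi\,d\xi\ge0$. Approximating point masses proves the claim.

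*Step 2: admissible discs.* Suppose that the support has an accumulation point $P_0=(x_0,e^{-b_0})$. Realize $k$ on the support as a Gram kernel in a complex Hilbert space $\mathcal H$. Apply Lemma S.3 to the support points near $P_0$, and then apply (F1). We obtain holomorphic maps on the unit disc $\Delta$,
$$
p(t)=(z(t),e^{-\beta(t)})\in\Omega,\qquad\varphi(t)\in\mathcal H,
$$
with $p$ nonconstant, $p(0)=P_0$, $\beta(0)=b_0$, and $\langle\varphi(t),\varphi(t')\rangle=k(p(t),p(t'))$.

Call a holomorphic map $(q,\psi):\Delta\to\Omega\times\mathcal H$ *admissible* if $q$ is nonconstant and the following hold:

- (a) $\|\psi(\tau)\|^2=\kappa(q(\tau),q(\tau))$ for all $\tau\in\Delta$;
- (b) $\operatorname{Re}\langle\psi(\tau),\varphi(t)\rangle=\kappa(q(\tau),p(t))$ for all $\tau,t\in\Delta$;
- (c) every entire function on $\mathbb C^{d+1}$ that vanishes on $p(\Delta)$ also vanishes on $q(\Delta)$.

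Let $\mathcal A$ be the union of the sets $q(\Delta)$ over all admissible maps. It contains $P_0$, because $(p,\varphi)$ is admissible. For $P\in\mathcal A$, conditions (a) and (b) and the Cauchy–Schwarz inequality give
$$
\kappa(P,P)\ge0,\qquad \kappa(P,P_0)^2\le\kappa(P,P)\,\kappa(P_0,P_0). \tag{S.2}
$$

*Step 3: compactness.* Put $\ell(P)=\gamma\langle z,x_0\rangle-b_0$. We claim that any sequence $P_n=(z_n,s_n)\in\mathcal A$ with $\ell(P_n)$ bounded has a subsequence converging to some $P_*\in\Omega$ with $\ell(P_*)\ne i\pi$.

Let $g_n(t)=\gamma\langle z(t),z_n\rangle-\beta(t)$. By (b), $\kappa(P_n,p(t))$ is finite, so $1+e^{g_n}$ has no zero in $\Delta$. In particular, $g_n$ omits $\pm i\pi$. Also, $g_n(0)=\overline{\ell(P_n)}$ is bounded. By Montel's theorem, a subsequence of $g_n$ converges locally uniformly to a holomorphic function $g_*$. By (c), each $z_n$ lies in the linear span of the vectors $z(t)$. Hence $z_n$ converges to some $z_*$, and $g_*(t)=\gamma\langle z(t),z_*\rangle-\beta(t)$.

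Suppose $1+e^{g_*(0)}=0$. Hurwitz's theorem gives $1+e^{g_*}\equiv0$, so the entire function $1+se^{\gamma\langle z,z_*\rangle}$ vanishes on $p(\Delta)$. By (c), $s_n=-e^{-\gamma\langle z_n,z_*\rangle}$. Then $s_n$ has a nonzero limit and $1+s_ne^{\gamma\|z_n\|^2}\to0$. Thus $\kappa(P_n,P_n)\to-\infty$, contrary to (S.2). Therefore $1+e^{g_*(0)}\ne0$.

Next, suppose $R_n=\big|\log|s_n|\big|\to\infty$ along a subsequence. Since $z_n$ is bounded and $\log|1+e^{g_n(0)}|$ has a finite limit, the definition of $k$ gives
$$
\kappa(P_n,P_0)\ge\min\{\Lambda,1\}R_n-C,\qquad\kappa(P_n,P_n)\le C(1+R_n).
$$
This also contradicts (S.2). So a subsequence of $s_n$ converges to some $s_*\ne0$. The limit $P_*=(z_*,s_*)$ lies in $\Omega$ because $\kappa(P_n,P_n)\ge0$, and $\ell(P_*)=\overline{g_*(0)}\ne i\pi$.

*Step 4: extension.* Fix $P_*\in\Omega$, and let $B\subset\Omega$ be a ball about $P_*$ given by Lemma S.3. We claim that every $P\in\mathcal A\cap B$ belongs to a set $W\subset\mathcal A$ that is closed in $B$ and is a union of nonconstant holomorphic discs.

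Write $P=q(\tau_0)$ with $(q,\psi)$ admissible. Take a small disc $U$ about $\tau_0$ with $q(U)\subset B$. Polarizing (a) gives $\langle\psi(\tau),\psi(\tau')\rangle=k(q(\tau),q(\tau'))$ on $U\times U$. Lemma S.3 provides an analytic set $Y\supset q(U)$ and a holomorphic map $\Phi:B\to\mathcal H$ with $\Phi\circ q=\psi$ on $U$.

For $t\in\Delta$, consider the holomorphic function of $Q=(z,s)\in B$ given by
$$
\Theta_t(Q)=\big(1+se^{\gamma\langle z,z(t)\rangle}\big)\big(1+e^{\gamma\langle z,z(t)\rangle-\overline{\beta(t)}}\big)\exp\frac{\log(1+e^{-\gamma}/s)-\langle\Phi(Q),\varphi(t)\rangle}{\Lambda}.
$$
The identity $\operatorname{Re}\langle\Phi(Q),\varphi(t)\rangle=\kappa(Q,p(t))$ says exactly that $|\Theta_t(Q)|$ equals a certain positive number depending only on $t$. By (b), $\Theta_t\circ q$ has constant modulus on $U$, so it is constant there.

Cut $Y$ by all the equations $\Theta_t(Q)=\Theta_t(P)$ and by all the entire functions in (c). The resulting analytic set $Y'$ contains $q(U)$. For any nonconstant holomorphic disc $q'$ in $Y'$, the pair $(q',\Phi\circ q')$ is admissible. By (F1), the set $W$ of non-isolated points of $Y'$ has the claimed properties.

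*Step 5: the maximum principle.* Let $r_0=|\ell(P_0)-i\pi|>0$, and let $Z$ be the closure of $\{P\in\mathcal A:|\ell(P)-i\pi|<3r_0\}$. By Step 3, $Z$ is a compact subset of $\Omega$ on which $\ell\ne i\pi$. Choose $\delta>0$ with $\delta\|P\|^2\le1$ on $Z$, and let $P_*$ maximize
$$
\Xi(P)=-\log|\ell(P)-i\pi|+\delta\|P\|^2
$$
on $Z$. From $\Xi(P_*)\ge\Xi(P_0)$ we get $|\ell(P_*)-i\pi|\le er_0<3r_0$. So there is a closed ball $B'\subset B$ about $P_*$, of radius $\rho>0$, on which $0<|\ell-i\pi|<3r_0$.

Take $P\in\mathcal A\cap B'$ and the corresponding set $W$ from Step 4. The function $\Xi(Q)-\frac\delta2\|Q-P_*\|^2$ is strictly plurisubharmonic on $B'$, so it has no local maximum along a nonconstant disc. Its maximum on the compact set $W\cap B'$ is therefore attained at some $Q$ with $\|Q-P_*\|=\rho$. Then $Q\in Z$ and
$$
\Xi(Q)\ge\Xi(P)+\tfrac\delta2\big(\rho^2-\|P-P_*\|^2\big).
$$
Since $P$ can be taken arbitrarily close to $P_*$, the right side can be made larger than $\Xi(P_*)$. This contradiction completes the proof. ∎

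The next lemma is in the spirit of Calabi's (1953) continuation of holomorphic isometric immersions into Hilbert space.

**Lemma S.3.** *Let $k(P,P')$ be holomorphic in $P$ and antiholomorphic in $P'$ near $(P_*,P_*)$. Every sufficiently small ball $B$ about $P_*$ has the following property. Suppose that a family of points $P_i\in B$ and vectors $v_i\in\mathcal H$ satisfies $\langle v_i,v_j\rangle=k(P_i,P_j)$. Then there are an analytic set $Y\subset B$ containing every $P_i$ and a holomorphic map $\Phi:B\to\mathcal H$ such that $\Phi(P_i)=v_i$ and $\langle\Phi(Q),\Phi(Q')\rangle=k(Q,Q')$ on $Y\times Y$.*

*Proof.* Translate $P_*$ to $0$, and expand $k=\sum k_{\alpha\alpha'}P^\alpha\bar P'^{\alpha'}$. Let $B$ have radius $r$, where $\sum|k_{\alpha\alpha'}|r^{|\alpha|+|\alpha'|}<\infty$. The map $E(P)=(P^\alpha/r^{|\alpha|})_\alpha$ is holomorphic from $B$ to $\ell^2$, and $k(P,P')=\langle ME(P),E(P')\rangle$ for a bounded operator $M$.

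Let $X$ be the closed span of the vectors $E(P_i)$, with orthogonal projection $\Pi$. For a finite sum $u=\sum c_iE(P_i)$,
$$
\Big\|\sum c_iv_i\Big\|^2=\langle Mu,u\rangle\le\|M\|\,\|u\|^2 .
$$
So $E(P_i)\mapsto v_i$ extends to a bounded linear map $T:X\to\mathcal H$ with $\langle Tu,Tu'\rangle=\langle Mu,u'\rangle$. Take $\Phi=T\Pi E$ and $Y=\{Q\in B:E(Q)\in X\}$. The set $Y$ is analytic, since it is the common zero set of the functions $\langle E(\cdot),y\rangle$ with $y\perp X$. ∎

**Lemma S.4.** *Let $\xi=\sum_jm_j\delta_{(y_j,c_j)}$, with $m_j>0$, be a finitely supported minimizer of $J$. Each critical point of $\Psi$ on $\mathbb S\times\mathbb R$ is isolated among the critical points of $\Psi$ on $\{z\in\mathbb C^d:z^\top z=1\}\times\mathbb C$.*

*Proof.* Let $X$ be the real span of the $y_j$. The function $\Psi$ depends on $x$ only through its projection onto $X$. All its terms are convex, and the terms $\operatorname{sp}(b-\gamma)$ and $\operatorname{sp}(\gamma x^\top y_j-c_j)$ make its Hessian positive definite on $X\times\mathbb R$.

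Since $\Psi$ is the first variation of $J$, every atom of $\xi$ minimizes $\Psi$ on $\mathbb S\times I_0$. Suppose $X\ne\mathbb R^d$. Then $\mathbb S$ projects onto the closed unit ball of $X$, and strict convexity allows only one atom $(y,c)$. But in that case $\Psi(-y,c)<\Psi(y,c)$, a contradiction. Thus $X=\mathbb R^d$, and the full Hessian of $\Psi$ is invertible at every real point.

Suppose that a real critical point is not isolated. By (F1), it is the value at $t=0$ of a nonconstant holomorphic curve $(z(t),\beta(t))$ along which
$$
z^\top z=1,\qquad\partial_b\Psi=0,\qquad\nabla_x\Psi=\rho z,\quad\text{where }\rho=z^\top\nabla_x\Psi .
$$
The germ $\rho$ is not identically zero. Otherwise the full gradient would vanish along the curve, contradicting the invertibility of the Hessian.

Put $f_j=\gamma y_j^\top z(t)$, $E_j=e^{f_j}$ and $T=e^{\beta(t)}$. Let $\mathbb F$ be the field of meromorphic germs generated over $\mathbb C$ by the $E_j$. The equation $\partial_b\Psi=0$ reads
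$$
\frac{T}{T+e^\gamma}-\Lambda\sum_j\frac{m_jE_j}{E_j+T}=0 .
$$
As a rational function of an indeterminate $T$ over $\mathbb F$, the left side has value $1$ at infinity, so it is nonzero. Hence $T$ is algebraic over $\mathbb F$. The entries of $\nabla_x\Psi$ are rational in $T$ and the $E_j$, and $\rho^2=(\nabla_x\Psi)^\top\nabla_x\Psi$. It follows that $\rho$, the entries of $z=\nabla_x\Psi/\rho$, and all the $f_j$ are algebraic over $\mathbb F$.

If all $f_j$ are constant, then $\mathbb F=\mathbb C$ and the curve is constant, which is excluded. Otherwise, let $f_1,\dots,f_r$ be a maximal subfamily that is $\mathbb Q$-linearly independent modulo constants. Every $E_j$ is algebraic over $\mathbb C(E_1,\dots,E_r)$. Therefore $\mathbb C(f_1,\dots,f_r,E_1,\dots,E_r)$ has transcendence degree at most $r$. This contradicts (F3). ∎

### S.3 Proof of Theorem 2

We treat both losses together. For the Sigmoid-based loss, write $b=\log\Lambda+\beta$, and put $L=\log_2\Lambda$ and
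$$
F(t,\beta)=\Lambda\log\Big(1+\frac{e^{\gamma t-\beta}}\Lambda\Big),\qquad h(\beta)=\beta+\log\Big(1+\frac{e^{\gamma-\beta}}\Lambda\Big)-\frac{F(1,\beta)}K .
$$
For the Softmax-based loss, put $\Lambda=L=\infty$, $F=e^{\gamma t-\beta}$ and $h=\beta$. With $I=[-\gamma-1,\gamma+1]$, define
$$
\mathcal E(\mu)=\int\min_{\beta\in I}\Big[h(\beta)+\int F(x^\top y,\beta)\,d\mu(y)\Big]d\mu(x).
$$
Let $\mu=\frac1K\sum_k\mu_k$ and $v=1-\frac1K\sum_k\|\bar x_k\|^2\ge0$. By Lemma S.1, the minimum of $f_K$ over the biases is $\log\Lambda-\gamma+\mathcal E(\mu)$. Since $\min_\beta(\beta+Ue^{-\beta})=1+\log U$, we also have $f_{\rm soft}=\log K-1-\gamma+\mathcal E(\mu)+\gamma v$. So at a minimizer of either loss,
$$
\mathcal E(\mu)+\gamma v\le\mathcal E(\mu')\quad\text{for every }K\text{-point empirical measure }\mu'. \tag{S.3}
$$
Let $\omega$ be the uniform probability measure on $\mathbb S$. Put $\nu=\mu-\omega$, and write $T_m(\nu)=\int x^{\otimes m}d\nu$. Then $\|T_m(\nu)\|^2=\iint(x^\top y)^m\,d\nu\,d\nu\le4$.

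Since $N\ge1$, by decreasing $c$ we may assume that $K$ and $\Lambda$ are both large. Take
$$
n=\Big\lfloor\min\big\{(K/C_d)^{1/(d-1)},\,L/2\big\}\Big\rfloor,\qquad r=\lfloor n/4\rfloor .
$$
By (F4), Lemma S.5 below applies.

Let $Z(x^\top y)$ be the reproducing kernel of the polynomials of degree at most $r$ in $L^2(\omega)$. The dimension of this space is $Z(1)\asymp r^{d-1}$. The polynomial $q=(Z/Z(1))^2$ has degree $2r$ and satisfies $0\le q\le1=q(1)$ on $[-1,1]$. Moreover, $\int q(x^\top y)\,d\omega(y)=1/Z(1)$. By (F5) and Lemma S.5,
$$
\iint q\,d\mu\,d\mu\le\frac1{Z(1)}+9^r\sum_{m\le2r}\|T_m(\nu)\|^2\le\frac1{Z(1)}+e^{O(n)}n^{-n/2}.
$$
Now group the classes by their center. Let $p_g$ be the fraction of classes in group $g$, and let $\bar x_g$ be its center. Keep only the pairs within a group, and use $q(t)\ge1-4r^2(1-t)$ from (F5). This gives
$$
\iint q\,d\mu\,d\mu\ge\sum_{g=1}^Np_g^2\big[1-4r^2(1-\|\bar x_g\|^2)\big]\ge\frac1N-4r^2v .
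$$
By Lemma S.5, $v\le e^{O(n)}n^{-n}$. Therefore $N\ge Z(1)/2$ for large $n$, which proves both assertions. ∎

**Lemma S.5.** *Fix $\eta\in(0,1)$, and let $K,\Lambda,n$ be sufficiently large. Suppose that $n\le(1-\eta)L$ and that a $K$-point $n$-design exists. Then at a minimizer of either loss,*
$$
v\le\varepsilon^2,\qquad\|T_m(\nu)\|\le\varepsilon\,n^{m/2}\quad\text{for all }m,\qquad\text{where }\varepsilon=e^{O(n)}n^{-n/2}. \tag{S.4}
$$
*All constants depend only on $d,\gamma,\eta$.*

*Proof.* Below, $o(1)$ refers to $\min\{K,\Lambda,n\}\to\infty$.

*Step 1: $\mu\to\omega$ weakly.* This step is a form of the uniformity principle of Wang and Isola (2020). Put $U_\mu(x)=\int e^{\gamma x^\top y}d\mu(y)$, and let $A$ be the constant value of $U_\omega$. The functional $\mathcal E$ converges uniformly to the weakly continuous functional $1+\int\log U_\mu\,d\mu$. By (S.3), it suffices to show that $\omega$ is the unique minimizer of this limit.

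For any probability measure $\mu$, let $\rho=U_\mu^{-1/2}\mu$, with total mass $a$. The AM–GM inequality and Jensen's inequality give
$$
1\ge\iint e^{\gamma x^\top y}d\rho\,d\rho=Aa^2+\sum_m\frac{\gamma^m}{m!}\|T_m(\rho-a\omega)\|^2\ge A\exp\Big(-\int\log U_\mu\,d\mu\Big).
$$
Thus $\int\log U_\mu\,d\mu\ge\log A$. Equality forces $\rho=a\omega$ and forces $U_\mu$ to be constant $\mu$-almost everywhere, so $\mu=\omega$.

*Step 2: eliminating the biases.* Put
$$
G(\beta)=h(\beta)+\int F(x^\top y,\beta)\,d\omega(y),\qquad V(x,\beta)=\int F(x^\top y,\beta)\,d\nu(y).
$$
Note that $\int V(x,\beta)\,d\omega(x)=0$. On the complex neighborhood $\mathcal U=\{\beta:\operatorname{dist}(\beta,I)<2\}$, we have $G\to\beta+Ae^{-\beta}$ and $V\to0$. This convergence is uniform in $x\in\mathbb S$ and holds for the $\beta$-derivatives as well.

Hence $G$ and $G+V(x,\cdot)$ are strictly convex on $I$. Their minimizers tend to $\log A$, and their second derivatives between these minimizers are $1+o(1)$. Let $\beta_*$ minimize $G$, so that $\mathcal E(\omega)=G(\beta_*)$. Taylor's formula gives
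$$
\mathcal E(\mu)-\mathcal E(\omega)\ge\int V(x,\beta_*)\,d\mu-\frac35\int\big(\partial_\beta V(x,\beta_*)\big)^2d\mu . \tag{S.5}
$$

*Step 3: Taylor coefficients.* Write $F(t,\beta)=\sum_ma_m(\beta)t^m$. For complex $|t|\le n/(2\gamma)$ and $\beta\in\mathcal U$, we have $|e^{\gamma t-\beta}|/\Lambda=o(1)$, because $n\le L$ and $e^{1/2}<2$. Thus $|F|+|\partial_\beta F|\le Ce^{n/2}$ there. Cauchy's estimate yields
$$
|a_m(\beta)|+|a_m'(\beta)|\le Ce^{n/2}(2\gamma/n)^m . \tag{S.6}
$$
Let $\tau$ denote a positive quantity of the form $e^{O(n)}n^{-n}$, which may change from line to line. The sum of (S.6) over $m>n$ is at most $\tau$.

Expanding the logarithm gives
$$
a_m(\beta)=\frac{\gamma^me^{-\beta}}{m!}\sum_{j\ge1}j^{m-1}\big(-e^{-\beta}/\Lambda\big)^{j-1}. \tag{S.7}
$$
Since $j\le2^{j-1}$ and $2^n/\Lambda=o(1)$, both $a_m(\beta_*)$ and $-a_m'(\beta_*)$ equal $(1+o(1))\alpha_m$ uniformly for $m\le n$, where $\alpha_m=\gamma^m/(A\,m!)$.

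*Step 4: the moment bound.* Let $D=\sum_{m\le n}\alpha_m\|T_m(\nu)\|^2$. Then
$$
\int V(x,\beta_*)\,d\mu=\sum_ma_m(\beta_*)\|T_m(\nu)\|^2\ge(1-o(1))D-\tau .
$$
Also $-\partial_\beta V(x,\beta_*)=g(x)+O(\tau)$, where $g(x)=-\sum_{m\le n}a_m'(\beta_*)\langle x^{\otimes m},T_m(\nu)\rangle$. By the Cauchy–Schwarz inequality,
$$
\int g^2d\mu=-\sum_{m\le n}a_m'(\beta_*)\langle T_m(g\mu),T_m(\nu)\rangle\le(1+o(1))\,D^{1/2}\Big(\frac1A\iint e^{\gamma x^\top y}g(x)g(y)\,d\mu\,d\mu\Big)^{1/2}.
$$
The expression in parentheses is at most $A^{-1}\int U_\mu g^2d\mu=(1+o(1))\int g^2d\mu$. Hence $\int g^2d\mu\le(1+o(1))D$.

Substituting into (S.5), and using $(g+O(\tau))^2\le\frac54g^2+\tau$, we obtain
$$
\mathcal E(\mu)-\mathcal E(\omega)\ge D/5-\tau . \tag{S.8}
$$
If $\mu'$ is an $n$-design, the choice $\beta=\beta_*$ gives $\mathcal E(\mu')\le\mathcal E(\omega)+\tau$. So (S.3) implies $D+v\le\tau$. For $m\le n$, (S.4) now follows from $m!\le n^m$. For $m>n$, it follows from $\|T_m(\nu)\|\le2$. ∎

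### S.4 Proof of Theorem 3

We keep the notation of Section S.3 and parametrize the circle by $x(\theta)=(\cos\theta,\sin\theta)$. Take $n=\lfloor(1-\eta)L\rfloor$. The regular $K$-gon is an $n$-design, so Lemma S.5 applies. In particular, the Fourier coefficients of $\nu$ satisfy
$$
|\hat\nu(m)|\le2^{|m|/2}\|T_{|m|}(\nu)\|\le\varepsilon\,(2n)^{|m|/2}. \tag{S.9}
$$

**Lower bound.** By (S.9), $|\hat\mu(m)|=o(1/n)$ uniformly for $1\le|m|\le(1-\eta)n$. The Toeplitz matrix $(\hat\mu(i-j))_{0\le i,j\le(1-\eta)n}$ is then strictly diagonally dominant, and hence invertible. Its rank is at most the number $N$ of atoms of $\mu$. Since $\eta>0$ is arbitrary, $N\ge(1-o(1))L$.

**Upper bound.** Fix $\eta=1/10$. We show that the centers are critical points of an analytic function that is not too flat, and then count the zeros of its derivative.

*Step 1: the minimizer beats the uniform measure.* We claim that
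$$
\delta:=\mathcal E(\omega)-\mathcal E(\mu)\ge e^{-O(L)}L^{-L}. \tag{S.10}
$$
Put $s=e^{-\beta_*}/\Lambda$. The Fourier coefficients of $F(\cos\theta,\beta_*)$ are
$$
c_m=c_{-m}=e^{-\beta_*}\sum_{j\ge1}\frac{(-s)^{j-1}}j\,I_m(j\gamma).
$$
Here $I_m$ is the modified Bessel function, which satisfies $\frac{(u/2)^m}{m!}\le I_m(u)\le\frac{(u/2)^m}{m!}e^u$ for $u>0$.

Let $M$ be the least integer with $2^{M-1}s\ge e^\gamma+2$, so that $M=L+O(1)$. Then
$$
c_M\le e^{-\beta_*}\frac{(\gamma/2)^M}{M!}\Big[e^\gamma-2^{M-1}s+\sum_{j\ge3}j^Ms^{j-1}e^{j\gamma}\Big].
$$
The last sum is $o(1)$, since $j\le3^{(j-1)/2}$ for $j\ge3$ and $3^{M/2}s\to0$. Thus $c_M\le-e^{-O(L)}L^{-L}$.

Write $K=qM+r$ with integers $q,r$ and $2M<r\le3M$. Since $K\ge7L$, we have $qM\ge K/2$. Let $\mu'$ consist of $q$ coincident copies of a regular $M$-gon and one regular $r$-gon. Then $|\hat\mu'(\pm M)|\ge1/2$, and all other Fourier coefficients with $0<|m|<2M$ vanish. Choosing $\beta=\beta_*$ and using (S.6),
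$$
\mathcal E(\mu')-\mathcal E(\omega)\le\sum_{m\ne0}c_m|\hat\mu'(m)|^2\le\frac{c_M}2+\sum_{m\ge2M}|a_m(\beta_*)|\le\frac{c_M}2+e^{O(L)}L^{-2L}.
$$
Together with (S.3), this proves (S.10).

*Step 2: analytic continuation.* Write $V_\theta(\beta)=V(x(\theta),\beta)$. For complex $\theta$ we have $\|x(\theta)\|\le e^{|\operatorname{Im}\theta|}$, so
$$
|V_\theta(\beta)|\le\sum_m|a_m(\beta)|\,\|T_m(\nu)\|\,e^{m|\operatorname{Im}\theta|}.
$$
We use (S.6) for all terms, (S.4) for small $m$, and $\|T_m(\nu)\|\le2$ for large $m$. This gives two bounds, uniformly for $\beta\in\mathcal U$:

- On the strip $\Sigma_1=\{e^{|\operatorname{Im}\theta|}\le4\sqrt n\}$, splitting the sum at $m=n$ gives $|V_\theta|\le\varepsilon_1$, where $\varepsilon\le\varepsilon_1=e^{O(n)}n^{-n/2}$.
- On the strip $\Sigma_2=\{e^{|\operatorname{Im}\theta|}\le n/(2\gamma e^2)\}$, splitting at $m=n/2$ gives $|V_\theta|\le e^{O(n)}n^{-n/4}+O(e^{-n/2})=o(1)$.

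By Rouché's theorem, there is a constant $c_0>0$ with the following property. If $Y$ is holomorphic on $\mathcal U$ and $|Y|\le c_0$, then $G+Y$ has exactly one critical point in $\{|\beta-\log A|<1\}$, and it is nondegenerate. Denote the critical value by $\Gamma(Y)$. It is uniformly bounded and depends holomorphically on holomorphic parameters of $Y$.

For real $\theta$, the critical point of $G+V_\theta$ is its minimizer on $I$, which we denote by $\beta(\theta)$. Define
$$
u(\theta)=\Gamma(V_\theta)+\int F\big(\cos(\theta-\theta'),\beta(\theta')\big)\,d\mu(\theta').
$$
This function is $2\pi$-periodic and holomorphic on $\Sigma_2$, where $|u|\le Ce^{n/2}$.

If $x_k=x(\theta_k)$, then $b_k=\log\Lambda+\beta(\theta_k)$. Differentiating gives
$$
u'(\theta_k)=\frac1K\sum_j\frac{\partial}{\partial\theta}\Big[F\big(\cos(\theta-\theta_j),\beta(\theta_k)\big)+F\big(\cos(\theta-\theta_j),\beta(\theta_j)\big)\Big]_{\theta=\theta_k}=K\frac{\partial f_K}{\partial\theta_k}=0 .
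$$

*Step 3: $u$ is not too flat.* For complex $|\zeta|\le c_0/\varepsilon_1$, put
$$
\phi(\zeta)=\int\Gamma(\zeta V_\theta)\,d(\omega+\zeta\nu)(\theta).
$$
A periodic holomorphic function bounded by $C$ on $\Sigma_1$ has $m$-th Fourier coefficient at most $C(4\sqrt n)^{-|m|}$. By (S.9), its integral against $\nu$ is $O(\varepsilon)$. Thus $\phi$ is holomorphic and uniformly bounded on its disc, and its Taylor coefficients satisfy $|\phi_j|\le C(\varepsilon_1/c_0)^j$.

We have $\phi(0)=\mathcal E(\omega)$ and $\phi(1)=\mathcal E(\mu)$. Moreover,
$$
\phi'(0)=\int V_\theta(\beta_*)\,d\omega=0,\qquad \phi'(1)=\int\Gamma(V_\theta)\,d\nu+\int V_\theta(\beta(\theta))\,d\mu=\int u\,d\nu .
$$
Consequently,
$$
\int u\,d\nu+2\delta=\sum_{j\ge3}(j-2)\phi_j=O(\varepsilon_1^3).
$$
Since $\varepsilon_1^3=e^{O(L)}L^{-1.35L}$, this is $o(\delta)$ by (S.10). Hence $|\int u\,d\nu|\ge\delta$ for large $\Lambda$, and so $\max_{\mathbb R}|u'|\ge\delta/\pi$.

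*Step 4: counting zeros.* Let $H=\log(n/(2\gamma e^2))-1=\log L+O(1)$. By Cauchy's estimate, $|u'|\le Ce^{n/2}$ for $|\operatorname{Im}\theta|\le H$. Let $\vartheta_1,\dots,\vartheta_N$ be the angles of the distinct centers. The quotient
$$
u'(\theta)\Big/\prod_{i=1}^N\sin\frac{\theta-\vartheta_i}2
$$
is holomorphic in this strip and has periodic modulus. Each sine has modulus at least $\sinh(H/2)$ on the boundary of the strip, and at most $1$ on $\mathbb R$. The maximum principle gives
$$
\delta/\pi\le Ce^{n/2}\,\sinh(H/2)^{-N}.
$$
With (S.10), this yields $N\big(\tfrac12\log L-O(1)\big)\le L\log L+O(L)$. Therefore $N\le(2+o(1))L$. ∎
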